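# Degree bounds for polynomial parameterizations of dual hyperbolicity cones

Claude

*Autonomous unpublished manuscript*

***Abstract*— The hyperbolicity cone of a polynomial of degree $d$ in $n$ variables is a slice of the cone of nonnegative forms of degree $2d-2$ in $n$ variables. This fact, due to Kummer, Plaumann, and Vinzant, underlies Saunderson's hyperbolic certificates of nonnegativity. We study how far it can be improved for fixed $n\ge3$. For a generic hyperbolic polynomial, we show that every such description in $n$ variables has degree at least $2d-c_n$, where $c_n$ depends only on $n$. A single extra variable allows a degree that is sublinear in $d$. In the generic case, the least degree with a fixed number $m\ge n$ of variables is of order $d^{(n-1)/(m-1)}$, and the least number of variables with a fixed even degree $D\ge4$ is of order $d^{(n-1)/D}$. The constructions apply to every hyperbolicity cone that contains no line, and parameterize its dual up to closure.**

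## I. EXTENDED ABSTRACT, WITH PROOFS

A polynomial map $\psi$ with values in the dual of a convex cone $K$ turns each $u\in K$ into a nonnegative polynomial $\psi(x)[u]$. Saunderson [1], [2] proposed using this to certify nonnegativity when $K$ is a hyperbolicity cone, so that certificates can be found by hyperbolic optimization. His framework asks for a homogeneous map $\psi$ whose image generates the dual cone. For a hyperbolic polynomial $p$ of degree $d$ in $n$ variables he uses the map $\phi_{p,e}$ of Kummer, Plaumann, and Vinzant [3], which has degree $2d-2$ and $n$ variables.

Later work has examined which forms have certificates built from $\phi_{p,e}$ and its Bézoutian extension [4], [5]. Here we ask about the map itself. Can the same cone be described by a map of lower degree, and how many variables does that require?

Our main contributions are:

- a proof that, for generic $p$ in $n\ge3$ variables, no description in $n$ variables improves on the degree of $\phi_{p,e}$ by more than an additive constant depending on $n$ (Theorem 1.4);
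- the trade-off between the number of variables $m\ge n$ and the even degree $D\ge4$, up to factors depending only on $n$ (Theorem 1.9). The upper bound holds for all hyperbolicity cones that contain no line, and the lower bound holds for generic $p$.

### A. Hyperbolic polynomials and the map $\phi_{p,e}$

Throughout, $n\ge3$, $k=n-1$, and $d\ge2$. We write $\xi[u]$ for the value of a linear functional, and regard gradients as linear functionals.

A real form $p$ of degree $d$ in $n$ variables is *hyperbolic with respect to $e$* if $p(e)>0$ and the roots $\lambda_1(x),\dots,\lambda_d(x)$ of $t\mapsto p(te-x)$ are real for every $x\in\mathbb R^n$. The set $\Lambda=\Lambda_+(p,e)$ on which all these roots are nonnegative is a closed convex cone. Its interior is the component of $\{p\ne0\}$ that contains $e$ [6].

We call $p$ *generic* if its coefficients are algebraically independent over $\mathbb Q$. The set of hyperbolic forms has nonempty interior [7], so almost all of them are generic. A generic form defines a smooth complex projective hypersurface, and its cone contains no line.

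The map used in [1] is
$$\phi_{p,e}(x)[u]=\nabla p(x)[e]\,\nabla p(x)[u]-p(x)\,\nabla^2p(x)[e,u].$$
We need the following form of [1, Proposition 1.3]. The second assertion goes back to Güler [8].

*Lemma 1.1:* We have $\phi_{p,e}(\mathbb R^n)\subseteq\Lambda^*$. If $\Lambda$ contains no line, every $\xi\in\operatorname{int}\Lambda^*$ is a positive multiple of $\phi_{p,e}(x)$ for some $x\in\operatorname{int}\Lambda$.

*Proof:* The inclusion is part of [1, Proposition 1.3]. The function $\xi[x]+\nabla p(x)[e]/p(x)=\xi[x]+\sum_i\lambda_i(x)^{-1}$ has compact sublevel sets in $\operatorname{int}\Lambda$. At a minimizer, $\xi=\phi_{p,e}(x)/p(x)^2$. ∎

### B. Polynomial descriptions of convex cones

*Definition 1.2:* Let $K$ be a closed convex cone in a finite-dimensional space $V$, with nonempty interior and containing no line. A homogeneous polynomial map $\psi:\mathbb R^m\to V^*$ of degree $D$ is an *$(m,D)$-description* of $K$ if
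$$K=\{u:\ \psi(x)[u]\ge0\ \text{ for all }x\in\mathbb R^m\}.$$
It is an *$(m,D)$-parameterization* of $K^*$ if $\operatorname{int}K^*\subseteq\psi(\mathbb R^m)\subseteq K^*$.

By duality, $\psi$ is a description exactly when $K^*$ is the closed convex hull of its image. This is the requirement in [1, Section I-B]. In particular, every parameterization is a description, and $\phi_{p,e}$ is an $(n,2d-2)$-parameterization of $\Lambda^*$. Both properties survive adding unused variables and multiplying by $\|x\|^2$.

Earlier work on the size of descriptions has concentrated on $D=2$, where a description is a spectrahedral representation. For $n=3$ one can take $m=d$ [9], [10]. For strictly hyperbolic polynomials some $m$ suffices [11], although there are exponential lower bounds [12]. A recent preprint gives a cone with $n=23$ for which no $m$ suffices [13]. Polynomial maps onto convex polyhedra are studied in [14].

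A first lower bound comes from counting parameters, as is customary for determinantal representations.

*Proposition 1.3:* If $p$ is generic and $\Lambda$ has an $(m,D)$-description, then $\binom{m+D-1}{D}\ge d^{k}/n!$.

*Proof:* Consider the pairs $(p,\psi)$ in which $p$ defines a smooth hypersurface and $\psi$ describes a hyperbolicity cone of $p$. They form a semialgebraic set defined over $\mathbb Q$. The boundary of the cone is Zariski dense in $\{p=0\}$, so $\psi$ determines $p$ up to a scalar. The set of forms $p$ that occur therefore has dimension at most $n\binom{m+D-1}{D}+1$. This set is defined over $\mathbb Q$ and contains a generic form. Hence its dimension is $\binom{d+k}{k}\ge1+d^k/k!$. ∎

For $m=n$ this gives only $D\ge n^{-1/k}d-k$, which is less than half the degree of $\phi_{p,e}$.

### C. The map $\phi_{p,e}$ has almost the least possible degree

*Theorem 1.4:* For every $n\ge3$ there is a constant $c_n$ with the following property. If $p$ is a generic hyperbolic form of degree $d$ in $n$ variables, then every $(n,D)$-description of $\Lambda_+(p,e)$ has
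$$D\ge2d-c_n.$$
If $d\ge n$, there is no description in fewer than $n$ variables.

Let $X\subset\mathbb P^k$ be the smooth complex hypersurface $\{p=0\}$. We first show that a description is critical along a hypersurface $Y$ that dominates $X$. We then cut $Y$ with a general line and study the resulting points of $X$. If they are collinear, $Y$ is a linear copy of $X$, and the bound follows from interlacing. If they are not, there are at least $2d-O(1)$ of them, and the bound follows by deforming $p$.

Two of the tools are borrowed. Holomorphic forms are used to constrain finite subsets of a hypersurface in work on the degree of irrationality [15]. Deforming a generic hypersurface to study its subvarieties goes back to Clemens [16].

We use two classical facts. The Gauss map $u\mapsto\nabla p(u)$ is finite and birational from $X$ onto the dual hypersurface $X^\vee$. If $d\ge n$, then $X$ has a nonzero holomorphic form of top degree, so it is not uniruled, and in particular not unirational.

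We may assume that the components of a description $\psi$ are coprime. Indeed, suppose $\psi=g\psi_0$, where $\psi_0$ has coprime components. By continuity, $\psi_0$ takes values in $\Lambda^*\cup(-\Lambda^*)$. Its zero set has codimension at least two, so the complement is connected. Thus one of $\pm\psi_0$ is a description, of degree at most $D$.

*Lemma 1.5:* Let $d\ge n$, and let $\psi$ be an $(m,D)$-description of $\Lambda$ with coprime components. Then $m\ge n$. If $m=n$, there are an irreducible hypersurface $Y\subset\mathbb P^k$ of degree $\delta\le n(D-1)$ and a dominant rational map $\pi:Y\dashrightarrow X$, both defined over $\mathbb R$, such that for general $x\in Y$ and $u=\pi(x)$:

1. $\psi(x)$ is a nonzero multiple of $\nabla p(u)$;
2. the form $\psi(\cdot)[u]$ has zero gradient at $x$.

*Proof:* At each nonzero $u\in\partial\Lambda$ the supporting hyperplane is unique, so $\nabla p(u)$ spans an extreme ray of $\Lambda^*$. These rays form a Zariski dense subset $\Theta$ of $X^\vee$. The compact base $\{\xi\in\Lambda^*:\xi[e]=1\}$ is the closed convex hull of the points $\psi(x)/\psi(x)[e]$, so its extreme points are limits of such points. Thus $\Theta$ lies in the closure of the projectivized real image of $\psi$.

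The Zariski closure of the image of $\psi:\mathbb P^{m-1}\dashrightarrow\mathbb P^k$ therefore contains $X^\vee$. It is irreducible and unirational, so it is all of $\mathbb P^k$. Hence $m\ge n$.

Let $m=n$. Resolve $\psi$ to a morphism $Z\to\mathbb P^k$ by blowing up smooth centers defined over $\mathbb R$. The image of the compact set $Z(\mathbb R)$ contains $\Theta$. Take the Zariski closure of the set of real points of $Z$ that map to $\Theta$. Some irreducible component $\tilde Y$ of it dominates $X^\vee$. This component is defined over $\mathbb R$ and differs from $Z$, so it is a divisor.

Exceptional divisors are ruled and $X^\vee$ is not uniruled. Hence $\tilde Y$ is the strict transform of a hypersurface $Y$, on which $\psi$ does not vanish identically by coprimality. Let $\pi$ be $\psi|_Y$ followed by the inverse of the Gauss map. This gives 1).

For a Zariski dense set of real $x\in Y$ we can take $u\in\partial\Lambda$. Then $\psi(\cdot)[u]$ is nonnegative and vanishes at $x$, which gives 2). By 2), the Jacobian determinant of $\psi$ vanishes on $Y$. It is a nonzero form of degree $n(D-1)$, because $\psi$ is dominant. ∎

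This proves the last assertion of Theorem 1.4. For the first, we may assume that $D\le2d$ and, by enlarging $c_n$, that $d$ is large in terms of $n$. In the rest of this subsection, $O(1)$ denotes a quantity bounded in terms of $n$ alone.

Take a general complex line $a+tb$ in the source of $\psi$, parameterized by $t=x_1/x_2$. It meets $Y$ at distinct parameters $t_1,\dots,t_\delta$. Put $u_i=\pi(a+t_ib)$, scaled to have last coordinate $1$. We use affine coordinates $y_1,\dots,y_k$ for such vectors. Any two of the intersection points form a general pair on $Y$, so $y_1$ takes distinct values at the $u_i$. With $\chi(t)=\psi(a+tb)$, Lemma 1.5 gives
$$p(u_i)=0,\qquad\chi(t_i)=\mu_i\nabla p(u_i)\ \text{ with }\mu_i\ne0,\qquad\chi'(t_i)[u_i]=0.\tag{1}$$

Let $\mathcal F_r$ be the space of complex forms of degree $r$ in $n$ variables. Define subspaces of $\mathbb C^\delta$ by
$$V_r=\{(g(u_i))_i:\ g\in\mathcal F_r\},\qquad V_r'=\{(g_1(u_i)-t_ig_0(u_i))_i:\ g_0,g_1\in\mathcal F_r\},$$
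and put $h(r)=\dim V_r$. Both families increase with $r$.

The uniform position theorem [17, Chapter III] says that the monodromy on a general line section of an irreducible plane curve is the full symmetric group. Apply it to a general plane section of $Y$. It shows that subsets of equal size impose equally many conditions on each of the spaces above. If $V$ and $W$ are among these spaces, it follows that
$$\text{a nonzero element of $V$ has fewer than $\dim V$ zero entries,}\tag{2}$$
$$\dim(VW)\ge\min\{\delta,\ \dim V+\dim W-1\}.\tag{3}$$
Here $VW$ is spanned by entrywise products. Inequality (3) is Castelnuovo's: among at most $\dim V+\dim W-1$ indices, a product can be made to vanish at all but any chosen one.

*Lemma 1.6:* We have $\delta\ge d$ and $\dim V'_{d-n}<\delta$.

*Proof:* Let $F$ be the equation of $Y$, and let $\Omega=\sum_i(-1)^ix_i\,dx_1\wedge\dots\wedge\widehat{dx_i}\wedge\dots\wedge dx_n$. For $g\in\mathcal F_{d-n}$, the residue of $g\Omega/p$ is a holomorphic form of top degree on $X$. Pull it back by $\pi$ to a resolution of $Y$. By adjunction, the pullback is the residue of $P_g\Omega/F$ for a unique $P_g\in\mathcal F_{\delta-n}$. The map $g\mapsto P_g$ is linear and injective, so $\delta\ge d$. For $g'\ne0$ we have
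$$P_g/P_{g'}=(g/g')\circ\pi\quad\text{on }Y.\tag{4}$$

Hence $P_g(a+t_ib)=\rho_ig(u_i)$, with $\rho_i\ne0$ independent of $g$. Put $F_0(t)=F(a+tb)$. Since $n\ge3$, the polynomials $t^jP_g(a+tb)$ with $j\in\{0,1\}$ have degree at most $\delta-2$. The residue theorem gives
$$\sum_{i=1}^\delta\frac{\rho_i}{F_0'(t_i)}\,t_i^j\,g(u_i)=0\qquad(j=0,1).$$
This is a nontrivial linear relation on $V'_{d-n}$. ∎

*Lemma 1.7:* If $u_1,\dots,u_\delta$ are collinear, then $D\ge2d-2$.

*Proof:* Their line passes through a general point of $X$, so it does not lie in $X$. Thus $\delta\le d$. By Lemma 1.6, $\delta=d$, and $g\mapsto P_g$ is bijective. By (4), $\pi$ then identifies the Veronese embeddings of $Y$ and $X$ of degree $d-n$. So $\pi$ is an isomorphism, and $\pi^*\mathcal O(d-n)\cong\mathcal O(d-n)$.

It follows that $\pi^*\mathcal O(1)\cong\mathcal O(1)$. For $n\ge4$ the reason is that the Picard group is torsion-free. For $n=3$ it is that $\pi$ takes our line section to a line section. Hence $\pi$ is the restriction of a projective linear map, which is real because $\pi$ is. After a real linear change of variables in $\psi$, we have $Y=X$ and $\pi=\mathrm{id}$.

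Now $\psi$ is parallel to $\nabla p$ on $X$, where $\nabla p$ has no zeros. Their ratio is a nonzero real section of $\mathcal O_X(D-d+1)$. Therefore $\psi\equiv q\nabla p\pmod p$ for a real form $q$ of degree $D-d+1$ that is coprime to $p$.

The rest is the interlacing argument of [3]. On a general real line $x+te$, the form $p$ has $d$ simple real roots, and $q$ vanishes at none of them. At these roots $q\,\nabla p[e]=\psi[e]\ge0$, while $\nabla p[e]$ alternates in sign. So $q$ changes sign at least $d-1$ times, and $D-d+1\ge d-1$. ∎

From now on, suppose that the $u_i$ are not all collinear. Then $h(1)\ge3$, and by uniform position no three of them are collinear. Products of hyperplanes through pairs of points show that
$$\text{any $2r+1$ or fewer of the $u_i$ impose independent conditions on $\mathcal F_r$.}\tag{5}$$
Since $h(d-n)<\delta$, we obtain $\delta\ge2(d-n)+2$.

We express first-order deformations by derivations $\mathbb C\to\mathbb C$. A dot denotes a derivation applied to a number, to the entries of a vector, or to the coefficients of a polynomial. Because $p$ is generic, every element of $\mathcal F_d$ equals $\dot p$ for some derivation. Consequently:

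$(*)$ As a derivation ranges over those that annihilate $c$ prescribed numbers, $\dot p$ ranges over a subspace of $\mathcal F_d$ of codimension at most $c$.

The next lemma places the pairs $(t_i,u_i)$ on a curve that is specified by boundedly many numbers.

*Lemma 1.8:* There are forms $G_2,\dots,G_k\in\mathcal F_{8n}$, and forms $g_0,g_1$ of a common degree $O(1)$, such that for all but $O(1)$ indices $i$:

1. each $G_l$ vanishes at $u_i$, and $\nabla G_2(u_i),\dots,\nabla G_k(u_i),\nabla p(u_i)$ form a basis of the annihilator $u_i^\perp$;
2. $g_0(u_i)\ne0$ and $t_i=g_1(u_i)/g_0(u_i)$.

*Proof:* Iterating (3) and using $h(d-n)<\delta$ gives
$$(h(8n)-1)\left\lfloor\frac{d-n}{8n}\right\rfloor<\delta<2nd.$$
For large $d$ this implies $h(8n)\le32n^2<\binom{8n+2}{2}$. So for each $l=2,\dots,k$, some nonzero polynomial $G_l(y_1,y_l)$ of degree at most $8n$ vanishes at all the $u_i$. Choose it of least degree. It involves $y_l$, because $y_1$ takes $\delta>8n$ distinct values.

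By minimality and (2), $\partial G_l/\partial y_l$ vanishes at only $O(1)$ of the points. At the remaining points the gradients of the $G_l$ are independent. Homogenize each $G_l$ to degree $8n$. By Euler's identity, their gradients at $u_i$, and that of $p$, lie in $u_i^\perp$.

Suppose that $\nabla p(u_i)$ lies in the span of the $\nabla G_l(u_i)$. A derivation that annihilates the coefficients of the $G_l$ satisfies $\nabla G_l(u_i)[\dot u_i]=0$. Hence it satisfies $\dot p(u_i)=-\nabla p(u_i)[\dot u_i]=0$. Any $d+1$ distinct points impose independent conditions on $\mathcal F_d$, so by $(*)$ this happens for only $O(1)$ indices. This proves 1).

By Bézout's inequality, the affine variety $\{G_2=\dots=G_k=0\}$ has $O(1)$ components, each of degree $O(1)$. One of them contains a fraction, bounded below in terms of $n$, of the points that satisfy 1). Its closure is an irreducible curve $B\not\subset X$ of degree $j=O(1)$. The curve $B$ is cut out as a set by forms of degree $j$. By (2), for large $d$ these forms vanish at all the $u_i$. Thus all $u_i$ lie on $B$, and $\delta\le jd$.

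If $jr<\delta$, a form of degree $r$ that vanishes at all $u_i$ vanishes on $B$. Projecting $B$ birationally onto a plane curve of degree $j$ then gives
$$h(r)\ge\binom{r+2}{2}-\binom{r-j+2}{2}\ge jr-j^2\qquad(j\le r<\delta/j).$$
Put $r_0=n+3j+1$ and $r_1=\lfloor\delta/j\rfloor-n-r_0$. For large $d$ both lie in this range, and $r_0+r_1\le d-n$. Since $jr_1\ge\delta+1-j(n+r_0+1)$, we have
$$2h(r_0)+h(r_1)-1\ge\delta+j(r_0-n-1-3j)=\delta.$$
On the other hand, $V'_{r_0}V_{r_1}\subseteq V'_{d-n}$. So (3) and Lemma 1.6 force $\dim V'_{r_0}<2h(r_0)$.

There are therefore $g_0,g_1\in\mathcal F_{r_0}$ with $g_1(u_i)=t_ig_0(u_i)$ for all $i$, and with the $g_0(u_i)$ not all zero. By (2), only $O(1)$ of the $g_0(u_i)$ vanish. ∎

*Proof of Theorem 1.4:* Lemma 1.7 settles the collinear case. In the other case, call an index *good* if it satisfies Lemma 1.8. There are at least $2d-O(1)$ good indices. We use only derivations that annihilate the coefficients of the $G_l$, $g_0$, and $g_1$. For good $i$ they satisfy
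$$\nabla p(u_i)[\dot u_i]=0\quad\Longrightarrow\quad\dot u_i=0\ \text{ and }\ \dot t_i=0.\tag{6}$$
Indeed, 1) makes $\dot u_i$ a multiple of $u_i$, and its last coordinate is zero. Then 2) gives $\dot t_i=0$.

For $f\in\mathcal F_d$, let $J_if$ be the class of $\nabla f(u_i)$ in the $k$-dimensional space $T_i=(\mathbb C^n)^*/\mathbb C\nabla p(u_i)$. Let $I_0$ consist of $2(d-8n)+1$ good indices, or of all good indices if there are fewer. We claim that $(J_i)_{i\in I_0}$ maps $\mathcal F_d$ onto $\bigoplus_{i\in I_0}T_i$.

To see this, fix $i\in I_0$. By (5), some $g\in\mathcal F_{d-8n}$ is nonzero at $u_i$ and vanishes at the other points indexed by $I_0$. The forms $gG_l$ have zero gradient at those other points. Their images under $J_i$ span $u_i^\perp/\mathbb C\nabla p(u_i)$. Modulo these subspaces, $J_if$ records only the value $f(u_i)$, and these values are independent by (5). This proves the claim.

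By $(*)$, the vectors $(J_i\dot p)_{i\in I_0}$ fill a subspace of codimension $O(1)$. Choose a complement spanned by vectors that each lie in one summand, and discard those summands. We obtain $I\subseteq I_0$ with $|I|\ge2d-O(1)$ such that $(J_i\dot p)_{i\in I}$ can be prescribed arbitrarily.

Relabel so that $1\in I$. Choose $k$ derivations that satisfy $J_i\dot p=0$ for all $i\in I\setminus\{1\}$, and whose vectors $J_1\dot p$ form a basis of $T_1$. Let $\dot\chi_1,\dots,\dot\chi_k$ be the results of applying them to $\chi$, and put
$$\Delta(t)=\det\big(\chi(t),\dot\chi_1(t),\dots,\dot\chi_k(t)\big).$$
This polynomial has degree at most $nD$.

Let $i\in I\setminus\{1\}$. For each chosen derivation, Euler's identity gives $\dot p(u_i)=0$, so (6) applies. Applying the derivation to (1) yields
$$\dot\chi(t_i)\in\mathbb C\nabla p(u_i),\qquad\dot\chi'(t_i)[u_i]=0.$$
The map $\chi$ satisfies the same two conditions. Evaluate the columns of the determinant on a basis of $\mathbb C^n$ that consists of $u_i$, of $n-2$ further vectors in $\ker\nabla p(u_i)$, and of one more vector. The first row vanishes to order at least two at $t_i$, and the next $n-2$ rows to order at least one. So $\Delta$ vanishes to order at least $n$ at $t_i$.

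Finally, we show that $\Delta(t_1)\ne0$. Suppose that a linear combination of the chosen derivations has $\dot\chi(t_1)\in\mathbb C\chi(t_1)$. Apply it to the identity $\chi(t_1)[u_1]=0$:
$$\dot\chi(t_1)[u_1]+\dot t_1\,\chi'(t_1)[u_1]+\mu_1\nabla p(u_1)[\dot u_1]=0.$$
The first two terms vanish, so (6) gives $\dot u_1=0$ and $\dot t_1=0$. Then (1) gives $\mu_1\nabla\dot p(u_1)=\dot\chi(t_1)-\dot\mu_1\nabla p(u_1)$. Hence $J_1\dot p=0$, and the combination is trivial. Since $\chi(t_1)\ne0$, the columns are independent at $t_1$.

Counting the zeros of $\Delta$ gives $nD\ge n(|I|-1)$. Thus $D\ge2d-O(1)$. ∎

### D. Trading degree for variables

With more variables, the parameter count of Proposition 1.3 remains an obstruction. For $m\ge n$ and even $D\ge4$ it is the only one, up to constant factors.

*Theorem 1.9:* For every $n\ge3$ there is a constant $C_n$ with the following property. Let $p$ be hyperbolic of degree $d\ge2$ in $n$ variables, and suppose that $\Lambda$ contains no line. Let $m\ge n$, let $D\ge4$ be even, and put $s=\min\{m-1,D\}$ and $S=\max\{m-1,D\}$.

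1. If $S\ge C_n\,s\,d^{(n-1)/s}$, then $\Lambda^*$ has an $(m,D)$-parameterization.
2. If $S<C_n^{-1}\,s\,d^{(n-1)/s}$ and $p$ is generic, then $\Lambda$ has no $(m,D)$-description.

We give one construction for few variables and one for low degree. Both replace monomials by new variables, as in Kronecker substitution. Both then add a penalty that returns the map to the cone when the relations among these variables fail. The first also uses a first-order correction, in the spirit of Fletcher's exact penalty functions [18].

The constructions work for any cone $K$ as in Definition 1.2 and any polynomial map
$$f(y)=\sum_\alpha f_\alpha y^\alpha\quad\text{of degree at most }\nu,\qquad f(\mathbb R^k)\subseteq K^*,$$
where $\nu\ge1$. Fix $\eta$ such that the closed unit ball about $\eta$ lies in $K^*$. Then
$$\tau\ge\operatorname{dist}(\xi,K^*)\quad\Longrightarrow\quad\xi+\tau\eta\in K^*.\tag{7}$$
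Below, $M$ denotes a sufficiently large constant that may depend on all the data. It affects only the coefficients of the maps.

Writing exponents in a fixed base uses new variables in groups of $k$. The next lemma allows any number of them.

*Lemma 1.10:* There is an integer $c\ge1$, depending only on $k$, such that for all integers $\ell\ge k$ and $b\ge2$ there is a surjective homomorphism $A:\mathbb Z^\ell\to\mathbb Z^k$ with these properties:

1. $\ker A$ has a basis of vectors $\kappa$ with $\|\kappa\|_\infty\le cb^k$;
2. every $\alpha\in\{0,\dots,b^\ell-1\}^k$ has a preimage $w$ with $\|w\|_\infty\le cb^k$.

*Proof:* First let $\ell=k+r$ with $0\le r<k$. For $r=0$ take the identity. Otherwise, index coordinates from zero and set
$$(Aw)_i=\sum_{j=0}^r\binom rj(-b)^{r-j}w_{i+j}\qquad(0\le i<k).$$
The last $k$ columns form a unitriangular matrix, so $A$ is surjective.

The kernel has rank $r$, and $A$ annihilates every sequence $P(i)b^i$ with $\deg P<r$. For $0\le j<r$, let $P_j(t)$ be the product of the $r-1$ factors $t-i$ with $i\in\{0,\dots,\ell-1\}\setminus\{j,\dots,j+k\}$. The vector $(P_j(i)b^{i-j})_i$ is integral and lies in the kernel. It has support $\{j,\dots,j+k\}$ and norm at most $\ell^rb^k$. These $r$ vectors are independent. The kernel therefore has a basis whose members are combinations of them with coefficients in $[0,1]$. This proves 1).

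The first $k$ columns of $A$ form the matrix $(N-bI)^r$, where $N$ is the nilpotent shift. Its inverse has norm at most $(2/b)^r$. So $\alpha$ has a real preimage of norm at most $2^rb^k$. Subtracting kernel basis vectors from an integer preimage brings it within distance $\sum_\kappa\|\kappa\|_\infty$ of the real one. This proves 2).

To pass from $\ell$ to $\ell+k$, put $A'(v,w)=v+b^kAw$. Property 2) follows by division with remainder by $b^k$. For 1), take the vectors $(0,\kappa)$ together with the vectors $(-b^k\varepsilon_i,w^{(i)})$. Here $\varepsilon_i$ is the $i$th unit vector, and $w^{(i)}$ is its preimage under $A$ given by 2). The constant $c$ is unchanged. ∎

*Proposition 1.11 (Few variables):* For every $\ell\ge k$ there is a homogeneous polynomial map $\psi:\mathbb R^{\ell+1}\to K^*$, of even degree at most $2^{k+3}c\,\ell\,\nu^{k/\ell}$, whose image contains $f(y)$ for all $y\in(0,1]^k$.

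*Proof:* Let $b$ be the least integer with $b^\ell>\nu$, so that $2\le b\le2\nu^{1/\ell}$. Put $E=cb^k$. Take $A$, the basis $\kappa_j$, and the preimages $w(\alpha)$ from Lemma 1.10. For $z\in(\mathbb R\setminus\{0\})^\ell$ put $q_j(z)=z^{\kappa_j}-1$.

The equation $q(z)=0$ says that the homomorphism $w\mapsto z^w$ factors through $A$. Its solutions are therefore given by $z^w=y^{Aw}$, with $y$ ranging over $(\mathbb R\setminus\{0\})^k$. At such a point, $\sum_\alpha f_\alpha z^{w(\alpha)}=f(y)$.

Choose $v_j\in\mathbb R^\ell$ such that $\langle\kappa_i,v_j\rangle$ is $1$ for $i=j$ and $0$ otherwise. Define
$$L(z)=\sum_\alpha f_\alpha z^{w(\alpha)}\Big(1-\sum_j\langle w(\alpha),v_j\rangle\,q_j(z)\Big),\qquad U(z)=\sum_\alpha\big(1+z^{2w(\alpha)}\big).$$
We claim that
$$\operatorname{dist}(L(z),K^*)\le M\,U(z)\,\|q(z)\|^2.\tag{8}$$
Note that $\sum_\alpha|z^{w(\alpha)}|\le U(z)$. If $\|q(z)\|\ge1/2$, the right side of (8) bounds $\|L(z)\|$ itself. Otherwise put $\tilde z_i=z_i\prod_j(1+q_j(z))^{-(v_j)_i}$, so that
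$$\tilde z^{\,w}=z^w\prod_j(1+q_j(z))^{-\langle w,v_j\rangle}.$$
Then $q(\tilde z)=0$, and hence $\sum_\alpha f_\alpha\tilde z^{\,w(\alpha)}\in K^*$. Expanding the product to first order in $q$ shows that this point is within $MU(z)\|q(z)\|^2$ of $L(z)$. This proves (8).

By (7), the Laurent polynomial map $L+MU\|q\|^2\eta$ takes values in $K^*$. It takes the values $f(y)$ on $\{q=0\}$. All its exponents lie in $[-4E,4E]^\ell$. Multiply it by $(z_1\cdots z_\ell)^{4E}$, and homogenize to degree $8E\ell$ with one more variable. By continuity, the resulting map sends all of $\mathbb R^{\ell+1}$ into $K^*$. Its image is closed under positive scaling, so it contains the required points. ∎

In fixed degree there is no room for the first-order correction. We use instead a quartic penalty that dominates $\|q\|$ rather than $\|q\|^2$.

*Proposition 1.12 (Low degree):* For every even $D\ge4$ there is a homogeneous polynomial map $\psi:\mathbb R^m\to K^*$ of degree $D$, with $m\le3\cdot2^kD\,\nu^{k/D}$, whose image contains $f(y)+\tau\eta$ for all $y\in(0,1]^k$ and $\tau>0$.

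*Proof:* Let $b$ be the least integer with $b^D>\nu$, so that $2\le b\le2\nu^{1/D}$. Put
$$\mathcal B=\{b^j\beta:\ 0\le j<D,\ \beta\in\{0,\dots,b-1\}^k\}.$$
Let $z$ consist of variables $z_a$ for $a\in\mathcal B$ and one more variable $z_*$. Their number is $r\le Db^k$. Every exponent in $f$ is a sum of $D$ elements of $\mathcal B$. So there is a homogeneous map $L(z)$ of degree $D$, not involving $z_*$, that becomes $f(y)$ under the substitution $z_a=y^a$.

Each $a\in\mathcal B$, other than zero and the unit vectors, is a sum $a'+a''$ of nonzero elements of $\mathcal B$. Fix one such sum for each $a$. Let $q$ be the quadratic map with components
$$z_0z_a-z_{a'}z_{a''}\qquad\text{and}\qquad\|z\|^2-rz_0^2.$$
For $y\in(0,1]^k$, the point with $z_a=y^a$ and a suitable $z_*$ is a zero of $q$. We also have
$$\operatorname{dist}(L(z),K^*)\le M\|q(z)\|\qquad\text{when }\|z\|=1.\tag{9}$$
This is clear if $\|q(z)\|\ge1/2$. Otherwise $z_0^2\ge1/(2r)$. Put $y_i=z_{\varepsilon_i}/z_0$. Induction on the sum of the entries of $a$ gives $z_a/z_0=y^a+O(\|q(z)\|)$. Hence $L(z)=z_0^Df(y)+O(\|q(z)\|)$, which proves (9).

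Let $q(\cdot,\cdot)$ be the symmetric bilinear map with $q(z,z)=q(z)$. For $v,w\in\mathbb R^r$ define the nonnegative quartic
$$R=\big(\|z\|^2\|v\|^2-\langle z,v\rangle^2\big)+\|q(z,v)\|^2+\|z\|^2\|w\|^2+\big(\|z\|^2-\langle v,w\rangle\big)^2.$$
We claim that $\|q(z)\|\le MR$ when $\|z\|=1$. If $\langle v,w\rangle<1/2$, this holds because $R\ge1/4$. Otherwise $\|v\|\|w\|\ge1/2$. Write $v=\theta z+v'$ with $v'\perp z$. Each of $\|v'\|$, $\|q(z,v)\|$, and $\|w\|$ is at most $\sqrt R$. From $\theta q(z)=q(z,v)-q(z,v')$ we get $\|v\|\|q(z)\|=O(\sqrt R)$. Therefore
$$\|q(z)\|\le2\|w\|\|v\|\|q(z)\|=O(R),$$
as claimed.

By (7), (9), and homogeneity, the map
$$\psi(z,v,w)=L(z)+M\|z\|^{D-4}R\,\eta$$
takes values in $K^*$ for $z\ne0$, and hence everywhere. If $q(z)=0$, the choice $v=z/\lambda$, $w=\lambda z$ gives $R=\lambda^2\|z\|^4$. For $z\ne0$ this takes every positive value as $\lambda$ varies. ∎

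*Proof of Theorem 1.9:* Choose a basis $\xi_1,\dots,\xi_n$ of $(\mathbb R^n)^*$ inside $\Lambda^*$. Use the coordinates $x_i=\xi_i$ for $i\le k$ and $x_n=\xi_1+\dots+\xi_n$. On $\operatorname{int}\Lambda$ we have $0<x_i<x_n$ for $i\le k$. Put $f(y)=\phi_{p,e}(y,1)$ and $\nu=2d-2$. By Lemma 1.1, $f$ maps into $\Lambda^*$, and each interior point of $\Lambda^*$ is a positive multiple of some $f(y)$ with $y\in(0,1]^k$.

The map of Proposition 1.11 is therefore a parameterization. So is the map of Proposition 1.12, because an interior point $\xi$ equals $(\xi-\tau\eta)+\tau\eta$, and $\xi-\tau\eta$ is interior for small $\tau>0$. Use the first map, with $\ell=m-1$, if $m-1\le D$, and the second otherwise. Since $\nu^{k/s}\le2^kd^{k/s}$, assertion 1) follows after raising the degree or adding unused variables.

For 2), suppose that a description exists. Proposition 1.3 gives
$$\frac{d^k}{n!}\le\binom{S+s}{s}\le\Big(\frac{6S}{s}\Big)^s,$$
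so $S\ge s\,d^{k/s}/(6\,n!)$. ∎

### E. Examples

*Example 1.13 (Plane curves):* For a generic hyperbolic form in three variables, as $d\to\infty$, the least possible degree of a description is as follows.

| Variables | Least degree |
|---|---|
| $2$ | no description exists |
| $3$ | $2d-O(1)$ |
| $4$ | $\Theta(d^{2/3})$ |
| $5$ | $\Theta(d^{1/2})$ |

Quartic descriptions need $\Theta(\sqrt d)$ variables, compared with the $d$ variables of the quadratic description in [9].

The four-variable map comes from the substitution $z_1=y_1^{-b}$, $z_2=y_1y_2^{-b}$, $z_3=y_2$. Its one relation is $z_1z_2^bz_3^{b^2}=1$. Every monomial in $y$ of degree less than $b^3$ becomes a Laurent monomial in $z$ with exponents $O(b^2)$.

*Example 1.14 (Nonnegative forms):* Let $K$ be the cone of all nonnegative forms of degree $2d$ in $n$ variables. Let $f(y)$ be evaluation at $(2w,1-\|w\|^2)$, where $w_i=4y_i-2$. For $y\in(0,1]^k$ these points meet every line through the origin. Propositions 1.11 and 1.12, with $\nu=4d$, thus give descriptions of $K$ under the condition in Theorem 1.9(1), with a larger constant. For instance, the nonnegative ternary forms of degree $2d$ are a linear slice of the nonnegative quaternary forms of degree $O(d^{2/3})$. Comparing dimensions shows that this order is optimal.

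### F. Discussion

Theorem 1.4 leaves an additive constant undetermined. The degree $2d-2$ is not always optimal, since for $n=d=3$ the Helton–Vinnikov theorem gives a $(3,2)$-description. In the collinear case, however, our proof gives exactly $2d-2$. This suggests that the exceptions are confined to small degrees.

*Conjecture 1.15:* For each $n\ge3$ and all sufficiently large $d$, every $(n,D)$-description of the cone of a generic hyperbolic form of degree $d$ in $n$ variables has $D\ge2d-2$.

Our constants depend on $n$, so the bounds do not settle the regime in which $d$ is fixed and $n$ grows. We have also not bounded the penalty constants $M$, which would matter in any numerical use of the new maps.

## References

[1] J. Saunderson, "Certificates of polynomial nonnegativity via hyperbolic optimization," in *Proc. 23rd International Symposium on Mathematical Theory of Networks and Systems*, 2018.

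[2] J. Saunderson, "Certifying polynomial nonnegativity via hyperbolic optimization," *SIAM Journal on Applied Algebra and Geometry*, vol. 3, no. 4, 2019.

[3] M. Kummer, D. Plaumann, and C. Vinzant, "Hyperbolic polynomials, interlacers, and sums of squares," *Mathematical Programming*, vol. 153, no. 1, pp. 223–245, 2015.

[4] H. L. B. Ng and J. Saunderson, "Non-negative polynomials without hyperbolic certificates of non-negativity," arXiv:2508.04027.

[5] Q. Cao and J. Wang, "Hyperbolic polynomial certificates: universality, cubic exactness, and a weak–strong separation," arXiv:2611.20456.

[6] L. Gårding, "An inequality for hyperbolic polynomials," *Journal of Mathematics and Mechanics*, vol. 8, no. 6, pp. 957–965, 1959.

[7] W. Nuij, "A note on hyperbolic polynomials," *Mathematica Scandinavica*, vol. 23, pp. 69–72, 1968.

[8] O. Güler, "Hyperbolic polynomials and interior point methods for convex programming," *Mathematics of Operations Research*, vol. 22, no. 2, pp. 350–377, 1997.

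[9] J. W. Helton and V. Vinnikov, "Linear matrix inequality representation of sets," *Communications on Pure and Applied Mathematics*, vol. 60, no. 5, pp. 654–674, 2007.

[10] A. S. Lewis, P. A. Parrilo, and M. V. Ramana, "The Lax conjecture is true," *Proceedings of the American Mathematical Society*, vol. 133, no. 9, 2005.

[11] M. Kummer and T. Netzer, "The generalized Lax conjecture for strictly hyperbolic polynomials," arXiv:2609.24542.

[12] P. Raghavendra, N. Ryder, N. Srivastava, and B. Weitz, "Exponential lower bounds on spectrahedral representations of hyperbolicity cones," in *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2019.

[13] OpenAI, "A nonspectrahedral hyperbolicity cone," preprint, github.com/openai/math, 2026.

[14] J. F. Fernando, J. M. Gamboa, and C. Ueno, "Unbounded convex polyhedra as polynomial images of Euclidean spaces," *Annali della Scuola Normale Superiore di Pisa*, vol. 19, pp. 509–565, 2019.

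[15] F. Bastianelli, R. Cortini, and P. De Poi, "The gonality theorem of Noether for hypersurfaces," *Journal of Algebraic Geometry*, vol. 23, 2014.

[16] H. Clemens, "Curves on generic hypersurfaces," *Annales scientifiques de l'École Normale Supérieure*, vol. 19, 1986.

[17] E. Arbarello, M. Cornalba, P. A. Griffiths, and J. Harris, *Geometry of Algebraic Curves, Volume I*. Springer, 1985.

[18] R. Fletcher, "A class of methods for nonlinear programming with termination and convergence properties," in *Integer and Nonlinear Programming*, J. Abadie, Ed. North-Holland, 1970.
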